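# How Long Must Conservative Rollouts Be? The Exact Rate of COMBO

Claude

*Autonomous unpublished manuscript*

## Abstract

COMBO makes offline reinforcement learning conservative by lowering Q-values on rollouts of a learned model. Its theory uses full-length rollouts, while the algorithm uses $k$-step rollouts started at dataset states. We determine the cost of this truncation in tabular discounted MDPs under single-policy concentrability. For fixed $k$ and discount $\gamma$, the worst-case regret of optimally tuned COMBO from $n$ samples is, up to constant factors,
$$\frac{1}{\sqrt{\log n}}\exp\Big(-\sqrt{2k\log(1/\gamma)\log n}\Big).$$
Thus COMBO is consistent, but at no polynomial rate. The lower bound holds when the learned transitions are exact and the hyperparameters are chosen in hindsight. It also applies to the tabular update of conservative Q-learning. When $k$ grows with $n$, we find the exact exponent of the regret, which reaches $1/2$ precisely when rollouts cover half of the effective horizon. Finally, a random rollout length with mean below two restores the $n^{-1/2}$ rate, up to a logarithm.

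## 1 Introduction

An offline reinforcement learning (RL) algorithm should perform well whenever its data cover one good policy. In tabular problems, count-based penalties achieve this with regret of order $n^{-1/2}$ [7, 10]. Counts are unavailable in large problems, and their substitutes can be unreliable. Conservative Q-learning (CQL) [6] and COMBO [13] avoid them by lowering the critic on state-action pairs that the policy proposes and raising it on the data.

The two methods differ in how far they follow the policy. CQL takes one action from a dataset state. The analysis of COMBO follows the policy for the whole horizon in a learned model. Its implementation lies between the two, with rollouts of 1, 5 or 25 steps branched from the dataset. Rollout length is usually treated as a trade-off against model error [4]. In COMBO it also determines how much distribution shift the penalty can detect. We ask how long the rollouts must be for the penalty to replace uncertainty quantification.

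Our main contribution is a pair of upper and lower bounds that match up to a factor polynomial in $k$ and $1/(1-\gamma)$, and up to the dependence on the number of state-action pairs. They give the rate in the abstract and a sharp threshold at half the effective horizon. To our knowledge, these are the first regret bounds for COMBO with branched rollouts. We also show that the fraction of real data must tend to one, and that occasional long rollouts repair the rate.

## 2 Preliminaries

**MDPs and offline data.** Consider a finite MDP with transitions $P$, random rewards in $[0,1]$ with mean $r$, initial distribution $\mu_0$ and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$, and let $X$ be the number of state-action pairs $x=(s,a)$. A policy $\pi$ has value function $V^\pi$, return $J(\pi)=V^\pi(\mu_0)$ and normalized discounted occupancy $d^\pi$. Fix an optimal policy $\pi^\star$ and put $\mathrm{Reg}(\pi)=J(\pi^\star)-J(\pi)$.

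The dataset has $n\ge3$ independent transitions $(x,r,s')$ with $x\sim d$. Write $\hat d$ for the empirical distribution of the pairs and $\hat d_S$ for its state marginal. The single-policy concentrability coefficient is
$$C^\star=\max_x d^{\pi^\star}(x)/d(x).$$

**The learned model.** We use the tabular maximum-likelihood model $(\hat P,\hat r)$. It equals the empirical MDP on observed pairs and is arbitrary elsewhere, with $\hat r\in[0,1]$. Expectation under a policy in this model is denoted by $\hat{\mathbb E}$. The symbol $\lesssim$ hides only absolute constants.

## 3 COMBO with Branched Rollouts

We study the tabular form of Algorithm 1 of [13], with the current policy as rollout policy.

**Rollouts.** A rollout starts at one of the $2n$ states recorded in the dataset, chosen uniformly. Its initial distribution is therefore
$$q=\tfrac12(\hat d_S+\hat d\hat P).$$
It follows $\pi$ in the model and produces pairs $x_0,\dots,x_{\ell-1}$. The length $\ell\ge1$ is independent of the trajectory. The synthetic data have distribution
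$$\rho^\pi(x)=\sum_{j\ge0}\omega_j\Pr(x_j=x),\qquad \omega_j=\frac{\Pr(\ell>j)}{\mathbb E\ell}.$$
For $k$-step rollouts, $\omega_0=\dots=\omega_{k-1}=1/k$.

**Policy evaluation.** Given a weight $\beta\ge0$ and a real-data fraction $f\in(0,1)$, COMBO repeatedly minimizes
$$\beta\big(\mathbb E_{\rho^\pi}Q-\mathbb E_{\hat d}Q\big)+\tfrac12\,\mathbb E_{f\hat d+(1-f)\rho^\pi}\big[(Q-\hat{\mathcal B}^\pi Q_{\rm old})^2\big].$$
Real and synthetic backups agree on observed pairs. Hence, by Eq. (4) of [13], the iterates converge to the Q-function $\hat Q^\pi$ of $\pi$ in the model with reward $\hat r-\beta\psi^\pi$, where
$$\psi^\pi=\frac{\rho^\pi-\hat d}{f\hat d+(1-f)\rho^\pi}.$$
At unobserved pairs this equals $1/(1-f)$ when $\rho^\pi>0$, and we use the same value when $\rho^\pi=0$. If every pair is observed, we also allow $f=1$. Taking $k=1$, $f=1$ and $q=\hat d_S$ gives the CQL update, with penalty $\pi(a|s)/\hat d(a|s)-1$.

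**Policy improvement.** The actor increases $\hat Q^\pi$ with the critic held fixed. We call $\pi$ a *fixed point* if it is supported on $\arg\max_a\hat Q^\pi(s,a)$ at every state. Fixed points exist by Kakutani's theorem, since $\hat Q^\pi$ is continuous in $\pi$. At a fixed point, $\hat Q^\pi$ is the optimal Q-function of the model for the frozen reward $\hat r-\beta\psi^\pi$.

## 4 Theoretical Analysis of Rollout Length

Our bounds are expressed through
$$\phi_m(\eta)=\Big(\eta\,\gamma^{k(m-1)(m+2)/2}\Big)^{1/(m+1)},\qquad \Phi_k(\eta)=\max_{m\ge1}\frac{\phi_m(\eta)}{m}.$$
The first term, $\phi_1=\sqrt\eta$, is the usual statistical rate.

Informally, the other terms arise because the penalty compares the policy with the data only within windows of $k$ steps. A policy can deviate moderately in each of $m$ windows. The penalties for these deviations add, while their density ratios multiply. The policy can therefore cheaply reach a pair that was observed only once. All proofs are in Appendix A.

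### 4.1 Short Rollouts Are Consistent

**Proposition 4.1 (upper bound).** *Suppose $\eta:=X\log n/n\le1$. Use $k$-step rollouts with*
$$f=\frac1{1+\alpha},\qquad\beta=6H^2f(1-f),\qquad\alpha=4k\,\Phi_k(\eta).$$
*With probability at least $1-1/n$, every fixed point satisfies*
$$\mathrm{Reg}(\pi)\lesssim C^\star H^3(k+H)\,\Phi_k(\eta).$$

The tuning does not use $C^\star$, and $d$ need not come from a behavior policy. The bound also holds on average along an exponential-weights actor, so computing a fixed point is unnecessary (Remark A.3).

### 4.2 No Tuning Gives a Faster Rate

**Proposition 4.2 (lower bound).** *For each $\gamma$ there is $n_0(\gamma)$ with the following property. For all $n\ge n_0(\gamma)$ and $k\ge1$, there is an instance such that:*

- *transitions are deterministic and $X\le H\log n+5$;*
- *$d$ is the discounted occupancy of a behavior policy and $C^\star\le2$.*

*With probability at least $1/12$, every pair is observed and*
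$$\mathrm{Reg}(\pi)\ge\frac{\Phi_k(1/n)}{2600\,k}$$
*holds simultaneously for all $\beta\ge0$, all $f\in(0,1]$, all length distributions with $\ell\le k$, and all fixed points $\pi$. The same is true with $q=\hat d_S$.*

On this event $\hat P=P$, so compounding transition error plays no role. Since the bound is simultaneous, it applies to the offline selection rule of [13] and even to tuning by the true return. Count-based pessimism has regret $\tilde O(n^{-1/2})$ on the same instances [7].

Let $R_k(n)$ be the expected regret of the worst fixed point of $k$-step COMBO, maximized over instances with $C^\star\le2$ and $X\le H\log n+5$, and then minimized over $\beta\geq0$ and $f\in(0,1)$.

**Corollary 4.3 (exact rates).** *Fix $\gamma$.*

*(a) For fixed $k$, with constants depending only on $k$ and $\gamma$,*
$$R_k(n)=\Theta\Big((\log n)^{-1/2}\exp\big(-\sqrt{2k\log(1/\gamma)\log n}\,\big)\Big).$$

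*(b) If $\gamma^k=n^{-\theta+o(1)}$ for some $\theta>0$, then $R_k(n)=n^{-\chi(\theta)+o(1)}$, where*
$$\chi(\theta)=\min_{m\ge1}\frac{1+\theta(m-1)(m+2)/2}{m+1}.$$
*In particular, $\chi(\theta)=1/2$ if and only if $\theta\ge1/4$.*

By (a), the sample size needed for regret $\epsilon$ is quasi-polynomial:
$$\exp\Big((1+o(1))\frac{\log^2(1/\epsilon)}{2k\log(1/\gamma)}\Big).$$
For (b), note that the effective horizon $T$ at accuracy $n^{-1/2}$ is defined by $\gamma^T=n^{-1/2}$. The threshold $\theta=1/4$ is therefore $k=T/2$.

Proposition 4.1 sends $f$ to one, whereas the experiments of [13] use $f\in\{0.5,0.8\}$. Some such choice is necessary in the worst case.

**Proposition 4.4 (fixed mixing is inconsistent).** *For every $f<1$, $k\ge1$ and $n\ge n_0(\gamma)$, there is a three-state instance with $C^\star\le2$ on which the following holds with probability at least $1/12$. For every $\beta\geq0$, every fixed point of $k$-step COMBO has regret at least $(1-f)/(1600k)$.*

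### 4.3 Occasional Long Rollouts Restore the Rate

The obstruction comes from the maximum rollout length rather than the average.

**Proposition 4.5.** *With probability $\gamma$ take $\ell=1$, and otherwise draw $\ell$ from the geometric distribution on $\{1,2,\dots\}$ with mean $H$. Then $\mathbb E\ell=1+\gamma<2$. Use the parameters of Proposition 4.1 with $\alpha=\sqrt\eta$. With probability at least $1-1/n$, every fixed point satisfies*
$$\mathrm{Reg}(\pi)\lesssim C^\star H^4\sqrt{X\log n/n}.$$

This scheme uses fewer model calls on average than two-step rollouts, which attain no polynomial rate.

## 5 Related Work

**Model-free offline RL.** The closest precursor of our lower bound is the combination lock of Liu et al. [9]. They use it to illustrate that constraints on action probabilities can permit bootstrapping from rarely observed states. Our instance is also a lock. Its new features are the spacing of decisions and the geometric schedule of behavior probabilities, which make it extremal for every $k$ and defeat every tuning.

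Kumar et al. [6] prove value lower bounds and safe improvement for CQL. Liu, Snyder and Wei [8] analyze CQL with function approximation, in a framework that uses additional structure such as a value gap or a regularized objective. We study unregularized regret with no gap. Polynomial rates are known for critics that optimize pessimism jointly with a Bellman-error term [2, 12]. Those are different updates from the fitted iteration above. We use the standard regret decomposition for pessimism [5, 12].

**Model-based offline RL.** Branched rollouts come from MBPO [4]. Yu et al. [13] prove a value lower bound and a conditional safe-improvement result with $\rho$ equal to the full model occupancy. They give no rate relative to the optimal policy. Sims et al. [11] show that truncation creates "edge-of-reach" states, whose values are used in backups but never trained. Our failure is different: every pair is observed and trained, and all Bellman equations are solved exactly. Minimax rates with explicit count-based penalties are established in [7, 10].

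## 6 Conclusion

Rollout length determines the statistical rate of COMBO. Bounded rollouts give quasi-polynomial sample complexity, rollouts of half the effective horizon give the optimal exponent, and a geometric tail gives that exponent at constant average cost.

Our results concern tabular critics and the maximum-likelihood model, and the lower bounds concern fixed points. We have not optimized the dependence on $H$ or $X$. Whether occasional long rollouts help with neural models remains an empirical question.

## A Proofs from Section 4

Throughout, $z=\gamma^k$. We omit the superscript from $\rho^\pi$ and $\psi^\pi$. For a function $V$ on states, define
$$\xi_V=\hat r-r+\gamma(\hat P-P)V.$$

### A.1 Two Lemmas

**Lemma A.1 (concentration).** *Suppose $\eta=X\log n/n\le1$. With probability at least $1-1/n$,*
$$\sum_x\big(d(x)-2\hat d(x)\big)_+\lesssim\eta,\qquad \sup_{\|V\|_\infty\le B}\mathbb E_{\hat d}\,\xi_V^2\lesssim B^2\eta\quad\text{for }B\in\{H,6H^3\}.$$

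*Proof.* By a Chernoff bound and a union bound, with probability at least $1-1/(2n)$ every pair with $d(x)\ge8\log(2nX)/n$ has $\hat d(x)\ge d(x)/2$. The remaining pairs have total mass $O(\eta)$. This proves the first claim.

For the second, condition on the sampled pairs and let $N(x)$ be their counts. For fixed $V$ and observed $x$, the error $\xi_V(x)$ averages $N(x)$ independent centered variables, each in an interval of length $3B$. It is sub-Gaussian with variance proxy $9B^2/(4N(x))$, so
$$\mathbb E\exp\big(N(x)\xi_V(x)^2/(9B^2)\big)\le\sqrt2.$$
These errors are independent across pairs. The sum $\sum_xN(x)\xi_V(x)^2$ is convex in $V$, so it is maximized at one of the at most $2^X$ vertices of the cube. Markov's inequality and a union bound show that its maximum is at most $9B^2(\frac32X\log2+\log 4n)$, with probability at least $1-1/(4n)$. Apply this to both values of $B$. ∎

The next lemma says that density ratios of short rollouts can be chained along a long trajectory. Put $w=\hat d/\rho$ where $\rho>0$, and $w=0$ elsewhere.

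**Lemma A.2 (chaining).** *Use $k$-step rollouts. Run $\pi$ in the model from a measure $\nu\le\kappa q$. Let $t_1<\dots<t_m$ satisfy $0\le t_1<k$ and $t_{i+1}-t_i\le k$. For every $h\ge0$,*
$$\hat{\mathbb E}_\nu\Big[h(x_{t_m})\prod_{i=1}^mw(x_{t_i})\Big]\le\kappa(2k)^m\,\mathbb E_{\hat d}h.$$
*Moreover, on the event that $\hat d(x_{t_i})>0$ for all $i$, almost surely $\rho(x_{t_i})>0$ for all $i$.*

*Proof.* The measure of $x_{t_1}$ is at most $\kappa k\rho$, because $t_1<k$. After weighting by $w$, it is at most $\kappa k\hat d$. One model transition then gives a state measure at most
$$\kappa k\,\hat d\hat P\le2\kappa k\,q.$$
Restart at time $t_1+1$ with $2\kappa k$ in place of $\kappa$, and repeat by the Markov property. At each $t_i$, the measure weighted by the earlier factors is dominated by a multiple of $\rho$. This gives the last claim by induction. ∎

### A.2 Proof of Proposition 4.1

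Work on the event of Lemma A.1, and let $\pi$ be any policy. Define
$$g=\frac{\alpha\rho}{\hat d+\alpha\rho}\in[0,1],$$
with $g=1$ at unobserved pairs. Since $\alpha=(1-f)/f$, direct substitution gives
$$\beta\psi=\lambda g-\beta/f,\qquad\lambda=\frac{\beta}{f(1-f)}=6H^2.$$
(A related rewriting of a mixture regularizer appears in imitation learning [1].)

Let $\tilde Q,\tilde V$ be the values of $\pi$ in the model with reward $\hat r-\lambda g$. Then $\tilde Q$ differs from $\hat Q^\pi$ by a constant, and $\|\tilde V\|_\infty\le6H^3$.

**Step 1: The optimal policy pays little penalty.** Telescoping along $\pi^\star$ in the true MDP gives
$$J(\pi^\star)-\tilde V(\mu_0)=H\,\mathbb E_{d^{\pi^\star}}\big[\tilde Q(s,a)-\tilde V(s)+\lambda g-\xi_{\tilde V}\big].$$
For every $h\ge0$, Lemma A.1 implies $\mathbb E_{d^{\pi^\star}}h\lesssim C^\star(\mathbb E_{\hat d}h+\eta\|h\|_\infty)$. We have $\mathbb E_{\hat d}g\le\alpha$, because $\hat dg\le\alpha\rho$. Also $\mathbb E_{\hat d}|\xi_{\tilde V}|\lesssim H^3\sqrt\eta$ and $\|\xi_{\tilde V}\|_\infty\lesssim H^3$. Hence
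$$J(\pi^\star)-\tilde V(\mu_0)\le H\,\mathbb E_{d^{\pi^\star}}[\tilde Q-\tilde V]+O\big(C^\star H^3(\alpha+H\sqrt\eta)\big).\tag{1}$$
At a fixed point, the first term on the right is nonpositive.

**Step 2: Overestimation as a sum along model trajectories.** Put $\zeta=|\xi_{V^\pi}|/H$. Then $0\le\zeta\le1$ and $\mathbb E_{\hat d}\zeta^2\lesssim\eta$. Along a model trajectory, write
$$\zeta_T=\zeta(x_T),\qquad G=\sum_{t\ge0}\gamma^tg(x_t).$$
Telescoping $V^\pi$ in the model gives
$$\tilde V(\mu_0)-J(\pi)=\hat{\mathbb E}_{\mu_0}\sum_{t\ge0}\gamma^t(\xi_{V^\pi}-\lambda g)(x_t)\le H\,\hat{\mathbb E}_{\mu_0}\Big[\sum_{T\ge0}\gamma^T\zeta_T-6HG\Big].$$

Let $\nu=\min(\mu_0,2HC^\star\hat d_S)$. Then $\nu\le\kappa q$ with $\kappa=4HC^\star$. Since $\mu_0(s)\le Hd^{\pi^\star}(s)\le HC^\star d(s)$, Lemma A.1 shows that $\mu_0-\nu$ has mass $O(HC^\star\eta)$. The bracket is at most $H$, so
$$\tilde V(\mu_0)-J(\pi)\le H\,\hat{\mathbb E}_\nu\Big[\sum_T\gamma^T\zeta_T-6HG\Big]+O(C^\star H^3\eta).\tag{2}$$

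**Step 3: Errors paid for by the penalty.** Let $m(T)=\lfloor T/k\rfloor+1$. Call time $T$ *light* if
$$2g(x_T)\le\zeta_T\quad\text{when }T<k,\qquad\qquad 2G\le\gamma^T\zeta_T^{1/m(T)}\quad\text{when }T\ge k.$$
Otherwise call it *heavy*.

Heavy times $T<k$ contribute at most $2G$ to $\sum_T\gamma^T\zeta_T$. At a heavy time $T\ge k$ we have $\zeta_T<(2G/\gamma^T)^{m(T)}$, with $m(T)\ge2$ and $\zeta_T\le1$. Therefore
$$\gamma^T\zeta_T\le\min\big(\gamma^T,\,4G^2\gamma^{-T}\big).$$
Split the sum according to whether $\gamma^T\le2G$. Each of the two geometric series is at most $2HG$. On every trajectory, heavy times thus contribute at most $6HG$, which is cancelled in (2).

**Step 4: The remaining errors are well covered.** Fix $T$ and let $m=m(T)$. Consider the checkpoints $T-ik$ for $0\le i<m$. If $T$ is light, then $g\le1/2$ at each checkpoint. There we have $\hat d>0$ and
$$\alpha\rho/\hat d=g/(1-g)\le2g.$$
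For $m\ge2$, the AM–GM inequality gives
$$\prod_{i<m}2\gamma^{T-ik}g(x_{T-ik})\le(2G/m)^m\le\gamma^{mT}\zeta_T/m^m.$$
Consequently, at a light time,
$$\prod_{i<m}\frac{\rho}{\hat d}(x_{T-ik})\le\frac{\zeta_T\,z^{m(m-1)/2}}{(\alpha m)^m}.$$
For $m=1$ the same inequality follows directly from the definition of a light time.

Almost surely on the light event, the left side is the reciprocal of $\prod_iw(x_{T-ik})$, by the last claim of Lemma A.2. Applying that lemma with $h=\zeta^2$ yields
$$\hat{\mathbb E}_\nu\big[\zeta_T\mathbf 1\{T\text{ light}\}\big]\lesssim\kappa\Big(\frac{2k}{\alpha m}\Big)^m z^{m(m-1)/2}\,\eta.$$

The times with $m(T)=m$ have total discount at most $Hz^{m-1}$. Write $\Phi=\Phi_k(\eta)$, and use $\phi_m(\eta)\le m\Phi$ and $\alpha=4k\Phi$. The total contribution of light times is at most a constant times
$$\kappa H\sum_{m\ge1}\Big(\frac{2k}{\alpha m}\Big)^m\phi_m(\eta)^{m+1}\le\kappa H\Phi\sum_{m\ge1}m2^{-m}=2\kappa H\Phi.$$
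Since $\eta\le\sqrt\eta\le\Phi$, the right side of (2) is $O(C^\star H^3\Phi)$. Adding (1) completes the proof. ∎

**Remark A.3 (an explicit actor).** Only the sentence after (1) used the fixed-point property, and the event of Lemma A.1 does not depend on $\pi$. Start from the uniform policy and run
$$\pi_{i+1}(a|s)\propto\pi_i(a|s)\exp\big(\sigma\hat Q^{\pi_i}(s,a)\big)$$
for $K$ rounds, with $\sigma=H^{-3}\sqrt{\log X/K}$. Apply the standard regret bound for exponential weights at each state, as in [3]. The first term in (1) then averages to $O(H^4\sqrt{\log X/K})$. Thus the average regret of $\pi_1,\dots,\pi_K$ satisfies Proposition 4.1 with this additional term.

### A.3 Proof of Proposition 4.2

**Step 1: Parameters.** Choose $m$ to maximize $\phi_m(1/n)/m$, and put
$$\phi=\phi_m(1/n),\qquad y_j=\phi z^{j-m}\quad(1\le j\le m).$$
The definition of $\phi_m$ gives $y_1\prod_{j=1}^m y_j=1/n$.

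If $m\ge2$, maximality gives $\phi_m\ge\phi_{m-1}$. Together with the identity $\phi_m^{m+1}=z^m\phi_{m-1}^m$, this yields $\phi\le z^m$ and hence $y_j\le z^j$. If $m=1$, then $y_1=n^{-1/2}$. In both cases $y_j\le1$ and $\sum_jy_j\le H$.

Each $\phi_m$ is nonincreasing in $k$. Formula (5) below, at $k=1$, therefore shows that, uniformly in $k$,
$$\phi\le\gamma^{-1/2}\exp\big(-\sqrt{2\log(1/\gamma)\log(\gamma n)}\,\big).\tag{3}$$
We may thus assume $8H\phi\le1/2$.

Define $b_1,\dots,b_m$ by starting from $b_j=y_j$, halving $b_1$, and multiplying $b_m$ by $8H$. Both operations apply to $b_1$ if $m=1$. Let $p=y_1/(4H)$. Then
$$p\prod_jb_j=\frac1n,\qquad b_j\ge\frac{y_j}2,\qquad b_1,b_m\le\frac12,\qquad b_j\le z^j\ \ (j<m).$$
Finally, let $\Delta=\phi/\big(65H(m+k)\big)$.

**Step 2: The instance.** There is a chain with decision states $u_1,\dots,u_m$. Consecutive decision states are separated by a corridor of $k-1$ single-action states.

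- At $u_j$, the action *exit* leads to an absorbing single-action state $o$.
- The action *go* advances along the chain. At $u_m$ it leads to $o$.
- The pair $x^\dagger=(u_m,\text{go})$ has a Bernoulli$(1/4)$ reward. All other rewards on the chain and at $o$ equal $1/2$.
- A separate absorbing state $v$ has two actions, $+$ and $-$, with rewards $\Delta$ and $0$.

If $m=1$, then $X=5$. If $m\ge2$, then $n^{-1/2}\le\phi\le z^m$, so $km\le\frac H2\log n$. Hence $X=k(m-1)+m+4\le H\log n+5$.

The behavior policy chooses *go* at $u_j$ with probability $b_j$, and is uniform at $v$. Define the state marginal of $d$ as follows. State $u_j$ has mass
$$D_j=p\prod_{i<j}b_i,$$
and each corridor state after $u_j$ has mass $D_{j+1}$. State $v$ has mass $1/2$, and $o$ has the remainder. The chain has total mass at most
$$p\Big(1+\frac{kz}{1-z}\Big)\le p(1+\gamma H)=pH\le\frac14,$$
so $d(o)\ge1/4$. Also $d(x^\dagger)=1/n$.

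Set $\mu_0(u_1)=Hp=y_1/4$ and $\mu_0(o)=d(o)-\gamma Hp\geq0$, and let $\mu_0(s)=d(s)$ at all other states. The state marginal $d_S$ then satisfies $d_S=(1-\gamma)\mu_0+\gamma\,dP$. Thus $d$ is the discounted occupancy of the behavior policy.

An optimal policy always exits and plays $+$. Its occupancy is $D_1$ at $u_1$, is $(1-z)D_j$ at $u_j$ for $j\ge2$, and is at most $d$ on the corridors. At each of $o$ and $v$ it is at most $1/2$. The bounds on $b_j$ now give $C^\star\le2$.

**Step 3: The event.** Let $\mathcal E$ be the event that $x^\dagger$ is sampled exactly once, with reward $1$, and that $d(x)/2\le\hat d(x)\le2d(x)$ for all other pairs.

The first condition has probability $\frac14(1-1/n)^{n-1}\ge1/(4e)$. Every other pair has expected count at least
$$\frac{nD_m}{2H}=\frac1{2Hb_m}\ge\frac1{16H^2\phi}.$$
By Chernoff's inequality, the second condition fails with probability at most $2X\exp(-1/(128H^2\phi))$. By (3), this tends to zero uniformly in $k$. Thus $\Pr(\mathcal E)\ge1/12$ for $n\ge n_0(\gamma)$.

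On $\mathcal E$, the model is exact except that $\hat r(x^\dagger)=1$. The rest of the proof is deterministic.

**Step 4: Bounds on the penalty.** With $t=\rho/\hat d$, we have $\psi=(t-1)/(f+(1-f)t)$. For every $f\in(0,1]$,
$$1-1/t\le\psi\le t-1.$$
Since $\ell\le k$, we have $\omega_0\ge1/k$. Hence $\rho(s,a)\ge\hat d(s,a)\pi(a|s)/(2k)$, which gives
$$\psi(s,a)\ge-2k/\pi(a|s).\tag{4}$$
At the sink, $\hat d(o)\ge1/8$, so $\psi(o)\le8$.

Let *block $j$* consist of $(u_j,\text{go})$ and the corridor that follows it. Every pair $x$ in block $j$ has $\hat d(x)\ge D_jb_j/2$.

Suppose a rollout visits $x$ at index $i\le k-1$. It must have started at the unique chain state $i$ steps before $x$. If $j\ge2$, that state lies strictly after $u_{j-1}$, because $u_{j-1}$ is $k$ steps before $u_j$. The starting state and its incoming pair, if there is one, therefore each have $d$-mass at most $D_j$. So the starting state has $q$-mass at most $2D_j$.

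It follows that $\rho(x)\le2D_j$ for every policy. Hence
$$\psi\le4/b_j\le8/y_j\qquad\text{on block }j.$$
All these estimates also hold for $q=\hat d_S$.

**Step 5: A small weight follows the chain.** Let $\pi$ be a fixed point with $\beta\le2\Delta$. Its critic is optimal for the frozen penalized reward, so it is at least the value of going to the end of the chain:
$$\hat Q^\pi(u_j,\text{go})\ge\frac H2+\frac{z^{m-j}}2-\beta H\sum_{i=j}^mz^{i-j}\frac8{y_i}-8\beta H\ge\frac H2+\frac{\phi/2-16mH\beta}{y_j}.$$
Here we used $z^{i-j}/y_i=1/y_j$, $z^{m-j}=\phi/y_j$ and $y_j\le1$.

Suppose $\pi(\text{exit}\mid u_j)\ge y_j/(4H)$. Applying (4) to the exit and to the sink gives
$$\hat Q^\pi(u_j,\text{exit})\le\frac H2+\frac{8kH\beta}{y_j}+2kH\beta\le\frac H2+\frac{10kH\beta}{y_j}.$$
But $(16m+10k)H\beta\le32\phi/65<\phi/2$. Thus *go* is strictly better than *exit*, contradicting the fixed-point property.

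Therefore $\pi(\text{exit}\mid u_j)<y_j/(4H)$ for all $j$. Starting from $u_1$, the policy plays $x^\dagger$ with probability at least $3/4$. It does so at time $k(m-1)$ and loses $1/4$ in expected reward. Hence
$$\mathrm{Reg}(\pi)\ge\frac{y_1}4\cdot\frac34\cdot\frac{z^{m-1}}4=\frac{3\phi}{64}.$$

**Step 6: A large weight imitates a bad action.** Now let $\beta>2\Delta$. Since $v$ is isolated and absorbing, $\rho(v)=\hat d_S(v)$. Thus
$$t(v,a)=\pi(a|v)/\hat d(a|v),$$
and on $\mathcal E$ we have $\hat d(-|v)\ge1/5$.

Suppose $\pi(-|v)\le1/10$. Then $\psi(v,-)\le-1/2$ and $\psi(v,+)\ge0$, so
$$\hat Q^\pi(v,-)-\hat Q^\pi(v,+)\ge\beta/2-\Delta>0.$$
This contradicts $\pi(+|v)>0$. Hence $\pi(-|v)>1/10$, and
$$\mathrm{Reg}(\pi)\ge\frac{H\Delta}{20}=\frac{\phi}{1300(m+k)}\ge\frac{\phi}{2600\,mk}=\frac{\Phi_k(1/n)}{2600\,k}.$$
Steps 5 and 6 cover all $\beta$. ∎

### A.4 Proof of Corollary 4.3

Let $\tau=k\log(1/\gamma)$ and $L=\log(1/\eta)$. Then
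$$\phi_m(\eta)=\exp\big(\tau/2-F(m+1)\big),\qquad F(t)=\frac{\tau t}2+\frac{L-\tau}t.\tag{5}$$
For $L>\tau$, the minimum of $F$ over $t>0$ is $\sqrt{2\tau(L-\tau)}$. It is attained at $t^*=\sqrt{2(L-\tau)/\tau}$.

(a) Fix $\tau$ and let $L\to\infty$. Rounding $t^*$ up changes $F$ by at most $\tau/2$. For $t\le t^*/2$ we have $F(t)\ge\frac54F(t^*)$, so these terms are negligible. For all remaining terms, $1/m=O(L^{-1/2})$. Therefore
$$\Phi_k(\eta)=\Theta\big(L^{-1/2}e^{-\sqrt{2\tau L}}\big).$$
Both $\eta=1/n$ and $\eta=(H\log n+5)\log n/n$ have $L=\log n-O(\log\log n)$, so their values of $\sqrt L$ differ by $o(1)$.

Apply Propositions 4.1 and 4.2. The proof of the former remains valid with $\eta$ replaced by this upper bound. Its failure event adds at most $H/n$ to the expected regret.

(b) Here $k=O(\log n)$, so the two propositions match up to $n^{o(1)}$. For fixed $\theta>0$, the maximizing $m$ stays bounded by (5), which gives the formula for $\chi$.

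The term $m=1$ equals $1/2$. For $m\ge2$, the $m$-th term is at least $1/2$ exactly when $\theta\ge1/(m+2)$. The strongest of these conditions is $\theta\ge1/4$. ∎

### A.5 Proof of Proposition 4.4

Use the instance of Section A.3 with
$$m=1,\qquad p=\frac1{4H},\qquad b_1=\frac{4H}n,\qquad\Delta=\frac{1-f}{80kH}.$$
Then $\mu_0(u_1)=1/4$ and $d(x^\dagger)=1/n$. For $n\ge8H$, we have $C^\star\le2$, and every other pair has mass at least $1/(8H)$. Thus $\Pr(\mathcal E)\ge1/12$ for large $n$.

If $\beta>2\Delta$, Step 6 gives regret at least $H\Delta/20=(1-f)/(1600k)$.

Suppose instead that $\beta\le2\Delta$ and $\pi(\text{exit}\mid u_1)\ge1/4$. We always have $\psi\le1/(1-f)$. Combining this with (4) and $\psi(o)\le8$ gives
$$\hat Q^\pi(u_1,\text{go})-\hat Q^\pi(u_1,\text{exit})\ge\frac12-\frac\beta{1-f}-8H\beta-10kH\beta\ge\frac12-\frac{19}{40}>0,$$
a contradiction. So the policy plays $x^\dagger$ with probability above $3/4$, and its regret is at least $3/64$. ∎

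### A.6 Proof of Proposition 4.5

Here $\Pr(\ell>j)=\gamma^j/H$ for $j\ge1$. Hence $\mathbb E\ell=1+\gamma$ and $\omega_j\ge\gamma^j/(2H)$ for all $j\ge0$.

Inequalities (1) and (2) do not depend on the length distribution. In (2), call a pair $x$ light if $2g(x)\le\zeta(x)$. The other pairs contribute at most $2G$, which the penalty cancels.

A light pair satisfies $\rho(x)\le\zeta(x)\hat d(x)/\alpha$. Since $\nu\le\kappa q$,
$$\sum_{T\ge0}\gamma^T\,\hat{\mathbb E}_\nu\mathbf 1\{x_T=x\}\le2H\kappa\,\rho(x).$$
Light pairs therefore contribute at most
$$2H\kappa\,\mathbb E_{\hat d}\zeta^2/\alpha\lesssim H^2C^\star\eta/\alpha.$$
With $\alpha=\sqrt\eta$, adding (1) and (2) gives $\mathrm{Reg}(\pi)\lesssim C^\star H^4\sqrt\eta$. ∎
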